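# POSTERIOR DISTRIBUTIONS OF THE MEAN UNDER MIXTURES OF DIRICHLET PRIORS OF FIXED MASS: SHARP CONDITIONS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Brunner and Lo showed that the Brownian bridge limit of a Dirichlet posterior survives any mixing that keeps the total mass bounded. We determine how far this extends to the mean and other unbounded linear functionals. Fix the mass and an atomless prior guess $H$ with a logarithmic moment. Consider mixtures whose base measures have densities with respect to $H$, and sampling distributions in the Kullback-Leibler support of the mixing distribution. All these posteriors are consistent for a finite mean if and only if $H$ has an exponential moment. They all have the usual normal limit, given a finite variance, if and only if $H$ is sub-Gaussian. If $H$ is lognormal or Student, a single countable mixture sends the posterior of the mean to infinity at all but countably many sampling distributions that have an $H$-density and a finite mean. For count data, we show that a discrete Pareto base measure with a gamma prior on its index gives the same divergence, even when the data come from a member of that family with finite variance.

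*Key words and phrases:* Bayesian bootstrap, Bernstein-von Mises theorem, inconsistency, mixtures of Dirichlet process priors, unbounded functionals.

## 1. Introduction

The Gaussian limit of the posterior under a Dirichlet process prior (Ferguson (1973)) is due to Lo (1983, 1987). It holds for the distribution function, for the mean, and for large classes of unbounded functions; see James (2008) and Ray and van der Vaart (2021). In practice the base measure usually has unknown parameters, which leads to a mixture of Dirichlet priors (Antoniak (1974)). When the total masses are bounded, Freedman and Diaconis (1983) proved that such a mixture is consistent. Brunner and Lo (1996) proved that it has the same Brownian bridge limit as its members, whatever the posterior of the mixing index does. The counterexamples known to us either let the mass be unbounded (Freedman and Diaconis (1983), Linero (2026)) or concern the mixing index itself (Doss (1985), Diaconis and Freedman (1986)).

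In this paper the mass is constant, and we ask whether the limit for the *mean* also passes from the members to the mixture. The prior receives posterior weight of order $1/n$. In a mixture, however, the data choose where this weight is placed, and they can place it far beyond the largest observation.

Section 2 treats continuous data. A logarithmic moment of the prior guess is enough for one Dirichlet prior. For dominated mixtures under a Kullback-Leibler support condition, the exact requirement is an exponential moment for consistency and a sub-Gaussian tail for the normal limit. Section 3 treats count data, where the failure occurs for an ordinary one-parameter family of base measures. The theorem of Brunner and Lo applies to every real-valued example below, so the posterior distribution function behaves correctly in all of them.

The rest of this section sets up the notation and the basic reduction. Let $\mathcal X$ be a Polish space, write $Pf=\int f\,dP$, and let $D(\alpha)$ be the Dirichlet prior with shape $\alpha$. For a fixed $M>0$, the model is

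$$\mathcal L\{\phi\}=v,\qquad \mathcal L\{F\mid\phi\}=D(MG_\phi),\qquad X_1,\dots,X_n\mid(\phi,F)\ \text{ iid } F. \tag{1.1}$$

The probabilities $G_\phi$ are the *base measures*, and $H=\int G_\phi\,v(d\phi)$ is the *prior guess*. We consider real functions $f$ with $G_\phi\log(1+|f|)<\infty$ for $v$-almost all $\phi$. This is the condition for $Ff$ to exist (Feigin and Tweedie (1989)).

The data $\boldsymbol x=(x_1,\dots,x_n)$ are in fact iid $F_0$, with empirical distribution $\hat F_n$. Posterior probability and expectation are denoted by $P_{\boldsymbol x}$ and $E_{\boldsymbol x}$. Limits and order symbols for posterior random variables are meant in $P_{\boldsymbol x}$-probability, for almost every data sequence. The posterior is *consistent for $f$* if $Ff\to F_0f$. It is *normal for $f$* if, almost surely,

$$\mathcal L\{n^{1/2}(Ff-\hat F_nf)\mid\boldsymbol x\}\to N\big(0,\,F_0f^2-(F_0f)^2\big). \tag{1.2}$$

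We use the coupling of Brunner and Lo (1996). Draw $\phi$ from $v(d\phi\mid\boldsymbol x)$, and then a gamma process $\mu$ with shape $MG_\phi$. Independently, let $Z_1,\dots,Z_n$ be iid standard exponential with sum $Z$. Let $D_n=Z^{-1}\sum_iZ_i\delta_{x_i}$ be the Bayesian bootstrap (Rubin (1981)). Then

$$F=(\mu+ZD_n)/(\mu(\mathcal X)+Z) \tag{1.3}$$

has the posterior distribution.

**Lemma 1.1.** *Suppose $F_0|f|<\infty$.*

(i) *$n(Ff-D_nf)=(1+o(1))\,\mu f+O(1)$.*

(ii) *$D_nf-\hat F_nf\to0$. If $F_0f^2<\infty$, then (1.2) holds with $D_n$ in place of $F$.*

(iii) *For $g\ge0$ and $s>0$,*

$$E_{\boldsymbol x}\{e^{-\mu g/s}\mid\phi\}=\exp\{-M\,G_\phi\log(1+g/s)\}. \tag{1.4}$$

*Hence $\mu g/s_n$ tends to $0$, respectively to $\infty$, if $G_\phi\log(1+g/s_n)$ does.*

**Proof.** By (1.3),
$$Ff-D_nf=\frac{\mu f-\mu(\mathcal X)D_nf}{\mu(\mathcal X)+Z}.$$
The variable $\mu(\mathcal X)$ has a fixed gamma law, $Z/n\to1$, and $E_{\boldsymbol x}D_n|f|=\hat F_n|f|$ is bounded. This proves (i).

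Next, $D_nf-\hat F_nf=Z^{-1}\sum_i(Z_i-1)[f(x_i)-\hat F_nf]$. The sum has variance at most $\sum_if(x_i)^2$, which is $o(n^2)$ because $\max_i|f(x_i)|=o(n)$. If $F_0f^2<\infty$, then $\max_i|f(x_i)|=o(n^{1/2})$ and Lindeberg's theorem applies, as in Lo (1987). This proves (ii). Formula (1.4) is the Laplace functional of the gamma process. ∎

For a single Dirichlet prior the law of $\mu f$ does not depend on $n$. Each member of (1.1) is therefore consistent for $f$ when $F_0|f|<\infty$, and normal for $f$ when $F_0f^2<\infty$. For a mixture we must compare $\mu f$ with $n$ and with $n^{1/2}$.

**Remark 1.1.** Suppose $\sup_\phi G_\phi\log(1+|f|/s)\to0$ as $s\to\infty$. Then Lemma 1.1 passes both properties to every mixture of the $D(MG_\phi)$. This condition is automatic for bounded $f$.

## 2. Mixtures with a Given Prior Guess for Continuous Data

Let $H$ be atomless, with $H\log(1+|f|)<\infty$. Let $\mathcal M(H)$ be the class of mixtures (1.1) with prior guess $H$ whose base measures have jointly measurable densities $g_\phi$ with respect to $H$. If $F_0\ll H$, the observations are distinct and (Antoniak (1974))

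$$v(d\phi\mid\boldsymbol x)\propto\prod_{i\le n}g_\phi(x_i)\,v(d\phi). \tag{2.1}$$

Write $\mathrm{KL}$ for the Kullback-Leibler divergence. We say that $F_0$ is in the *KL support* if $v\{\phi:\mathrm{KL}(F_0,G_\phi)<\epsilon\}>0$ for all $\epsilon>0$. In this section $q$ is $1$ or $2$, corresponding to consistency or normality. The relevant condition is

$$H\exp(c|f|^q)<\infty\quad\text{for some }c>0. \tag{2.2}$$

Its sufficiency follows by the method of Schwartz (1965).

**Theorem 2.1.** *Assume (2.2). For every mixture in $\mathcal M(H)$ and every $F_0$ in its KL support with $F_0|f|^q<\infty$, almost surely*

$$n^{1-1/q}\,E_{\boldsymbol x}\int|f|\,d|F-D_n|\to0. \tag{2.3}$$

*In particular, the posterior is consistent for $f$ if $q=1$ and normal for $f$ if $q=2$.*

**Proof.** Let $p_0=dF_0/dH$ and $R_n(\phi)=\prod_ig_\phi(x_i)/p_0(x_i)$. Put

$$J_n=\int R_n\,dv,\qquad J_n^*=\int\exp\{c(G_\phi|f|)^q\}\,R_n\,dv.$$

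The support condition implies that, for each $\epsilon>0$, almost surely $J_n\ge e^{-\epsilon n}$ for large $n$ (Schwartz (1965); see also Barron, Schervish and Wasserman (1999)). By Jensen's inequality, the expectation of $J_n^*$ under $F_0$ is at most $H\exp(c|f|^q)$. Markov's inequality and the Borel-Cantelli lemma give $J_n^*\le n^2$ eventually. Jensen's inequality also gives

$$c\,(E_{\boldsymbol x}G_\phi|f|)^q\le\log(J_n^*/J_n),$$

so $E_{\boldsymbol x}G_\phi|f|=o(n^{1/q})$.

By (1.3), $F-D_n=V[\mu/\mu(\mathcal X)-D_n]$, where $V$ is beta$(M,n)$ and independent of the bracket. The expectation in (2.3) is thus at most
$$\frac{M}{M+n}\big(E_{\boldsymbol x}G_\phi|f|+\hat F_n|f|\big)=o(n^{1/q-1}).$$
The last assertion follows from Lemma 1.1(ii). ∎

We turn to necessity. Let $\psi(t)=-\log H(f>t)$. If (2.2) fails, then after replacing $f$ by $-f$ if necessary,

$$\liminf_{t\to\infty}\psi(t)/t^q=0. \tag{2.4}$$

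A stronger condition is

$$\int_1^\infty\psi(t)\,t^{-q-1}\,dt<\infty. \tag{2.5}$$

Assuming (2.4), we construct one mixture, not depending on $F_0$, whose base measures are arranged in levels. Level $k$ moves a fraction $\epsilon_k$ of its mass to a remote set $\{f>t_k\}$. The fractions decrease, so the likelihood favors higher levels. Driving a posterior along a sequence of ever better fitting alternatives is an idea of Freedman (1963). Here the prior weights are limited by the tail of $H$. The posterior must nevertheless reach level $k$ while $n^{1/q}$ is still much smaller than $t_k$.

*The constants.* Choose $T_1\ge2$ and $T_{k+1}\ge2T_k$ so that, with $t_k=T_k^{1/q}$ and $c_k=\psi(t_k)+k$,

$$\sum_kc_k/T_k<\infty.$$

This is possible by (2.4). Under (2.5) we take $T_k=2^k$, which is allowed because $\psi$ is nondecreasing. Put

$$u_k=\sum_{j\le k+1}2^{j-k}c_j/T_j,\qquad U_k=\sum_{j\ge k}u_j.$$

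Then $u_k\ge\max(c_k/T_k,\,c_{k+1}/T_{k+1})$, $u_{k+1}\ge u_k/2$ and $\sum_ku_k<\infty$. Hence $U_k\downarrow0$ and $U_{k+1}\ge U_k/2$. From now on $k\ge k_0$, where $U_{k_0}\le e^{-4}$. Define

$$\epsilon_k=[\log(1/U_k)]^{-1/2}\le\tfrac12,\qquad d_k=\epsilon_k-\epsilon_{k+1},$$
$$n_k=T_kU_k^{1/2},\qquad s_k=(T_kU_k^{1/4})^{1/q}.$$

Both $n_k$ and $s_k$ increase to infinity, and

$$s_k/n_k^{1/q}\to\infty,\qquad\epsilon_k\log(t_k/s_k)=(4q)^{-1}[\log(1/U_k)]^{1/2}\to\infty. \tag{2.6}$$

The derivative of $U\mapsto[\log(1/U)]^{-1/2}$ is decreasing on $(0,e^{-4}]$. Therefore $d_k\ge u_k/\{2U_k[\log(1/U_k)]^{3/2}\}$, and so $d_kU_k^{1/2}/u_k\to\infty$. With the lower bounds on $u_k$ and $U_{k+1}$, this gives

$$d_kT_k/c_k\to\infty,\qquad n_kd_{k-1}/c_k\to\infty. \tag{2.7}$$

Let $\mathcal N$ be the set of integers in $\bigcup_k[n_k,2n_k]$. If $T_k=2^k$, then $n_{k+1}\le2n_k$, and $\mathcal N$ contains all large integers.

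*The prior.* Fix a countable algebra generating the Borel sets. Let $h_1,h_2,\dots$ list the functions $e^a/He^a$, where $a$ is a simple function on this algebra with rational values. For every probability $F_0$,

$$\sup_mF_0\log h_m=\mathrm{KL}(F_0,H). \tag{2.8}$$

Indeed, $\mathrm{KL}(F_0,H)$ is the supremum of $F_0a-\log He^a$ over bounded measurable $a$ (the Donsker-Varadhan formula; see Dupuis and Ellis (1997)). Each such $a$ is a bounded limit in $L_1(F_0+H)$ of our simple functions.

Let
$$B_k=\min\{k,\,[H\log(1+|f|/s_k)]^{-1/2}\},\qquad I_k=\{m\le k:\ B_k^{-1}\le h_m\le B_k\}.$$
By dominated convergence $B_k\uparrow\infty$. So the sets $I_k$ increase, and every $m$ belongs to one of them. The base measures of level $k$ have $H$-densities

$$g_{k,m}=(1-\epsilon_k)h_m+\epsilon_ke^{\psi(t_k)}I_{\{f>t_k\}},\qquad m\in I_k.$$

Each receives prior weight $w_k=e^{-\psi(t_k)}/(4k^4)\ge e^{-4c_k}$. Since $g_{k,m}\le ke^{\psi(t_k)}$, we have $\sum_{k,m}w_kg_{k,m}\le\sum_k(4k^2)^{-1}<1/2$. Add one base measure, of level $0$, whose weight $w_0$ and density $g_0$ are defined by

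$$w_0g_0=1-\sum_{k,m}w_kg_{k,m}.$$

This mixture belongs to $\mathcal M(H)$. Each of its base densities is bounded and bounded away from zero.

**Lemma 2.1.** *Suppose that $F_0\ll H$, that $F_0|f|^q<\infty$, and that $F_0$ is not a base measure of this mixture. Then almost surely*

$$\sup_{n\ge n_k}v(\text{level}<k\mid x_1,\dots,x_n)\to0\quad\text{as }k\to\infty.$$

**Proof.** We have $g_{k,m}\ge(1-\epsilon_k)h_m$. Also, a base measure $G$ with density $g$ satisfies $\mathrm{KL}(F_0,G)=\mathrm{KL}(F_0,H)-F_0\log g$, where $F_0\log g$ is finite. By (2.8),

$$\sup_{k,m}F_0\log g_{k,m}=\mathrm{KL}(F_0,H). \tag{2.9}$$

No base density attains this value, because no base measure equals $F_0$. So for each base density $g$ there is another, $g'$, with $F_0\log g'>F_0\log g$. By (2.1) and the strong law, almost surely the posterior weight of every fixed base measure tends to zero.

Almost surely $W=\sup_n\hat F_n|f|^q$ is finite. Let $k_0\le l<k$ and $m\in I_l$. Off the set $\{f>t_l\}$ we have $g_{l,m}=(1-\epsilon_l)h_m$. On that set,

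$$g_{l,m}\le(1+le^{\psi(t_l)})(1-\epsilon_l)h_m\le e^{c_l}(1-\epsilon_l)h_m.$$

At most $nW/T_l$ observations lie in that set, and $(1-\epsilon_l)/(1-\epsilon_k)\le e^{-(\epsilon_l-\epsilon_k)}$. Therefore

$$\prod_{i\le n}\frac{g_{l,m}(x_i)}{g_{k,m}(x_i)}\le\exp\{-n(\epsilon_l-\epsilon_k)+nWc_l/T_l\}.$$

By (2.7) there is an $l_0\ge k_0$, depending on $W$, such that $Wc_l/T_l\le d_l/2$ for $l\ge l_0$. Since $\epsilon_l-\epsilon_k\ge\max(d_l,d_{k-1})$, the product is at most $e^{-nd_{k-1}/2}$ for $l_0\le l<k$.

The posterior weight of $(l,m)$ is at most $w_l/w_k$ times this product. Summing over $l$ and $m$ gives, for $n\ge n_k$,

$$v(l_0\le\text{level}<k\mid\boldsymbol x)\le\exp\{4c_k-n_kd_{k-1}/2\}.$$

This tends to zero by (2.7). Only finitely many base measures have level below $l_0$, and the first paragraph applies to them. ∎

**Theorem 2.2.** *Assume (2.4). There are a countable mixture in $\mathcal M(H)$, whose base measures are equivalent to $H$, and an infinite set $\mathcal N$ of integers with the following properties.*

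(i) *Every $F_0$ with $\mathrm{KL}(F_0,H)<\infty$ is in the KL support.*

(ii) *For every $F_0\ll H$ with $F_0|f|^q<\infty$, other than the countably many base measures,*

$$n^{1-1/q}(Ff-\hat F_nf)\to+\infty\quad\text{as }n\to\infty\text{ in }\mathcal N.$$

(iii) *Under (2.5), $\mathcal N$ contains all large integers.*

**Proof.** Part (i) follows from (2.9), which holds for every $F_0$. Part (iii) was noted above.

For (ii), let $G$ be a base measure of level $l\ge k_0$. By (2.6) and the choice of $B_l$,

$$G\log(1+f^+/s_l)\ge\epsilon_l\log(t_l/s_l)\to\infty,$$
$$G\log(1+f^-/s_l)\le B_l\,H\log(1+|f|/s_l)\to0$$

as $l\to\infty$, uniformly within the level. By (1.4), the conditional probability of $\{\mu f>s_l\}$ given $G$ tends to one, with the same uniformity.

For $n\in\mathcal N$ choose $k$ with $n_k\le n\le2n_k$. Since $s_l$ is increasing, Lemma 2.1 gives $P_{\boldsymbol x}(\mu f>s_k)\to1$. By (2.6), $\mu f/n^{1/q}\to\infty$. Parts (i) and (ii) of Lemma 1.1 complete the proof. ∎

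When (2.2) fails, Theorem 2.2 applies to $f$ or $-f$. The distribution $F_0=H(\cdot\mid|f|\le t)$, for large $t$, then satisfies the hypotheses of both (i) and (ii). Combining this with Theorem 2.1, we obtain the exact conditions.

**Corollary 2.1.** *Let $H$ be atomless with $H\log(1+|f|)<\infty$.*

(a) *Every mixture in $\mathcal M(H)$ is consistent for $f$, at every $F_0$ in its KL support with $F_0|f|<\infty$, if and only if $He^{c|f|}<\infty$ for some $c>0$.*

(b) *Every mixture in $\mathcal M(H)$ is normal for $f$, at every $F_0$ in its KL support with $F_0f^2<\infty$, if and only if $He^{cf^2}<\infty$ for some $c>0$.*

Take $f(x)=x$. A lognormal or Student prior guess satisfies (2.5) with $q=1$. One mixture then sends the posterior of the mean to $+\infty$, along the full sequence, at all but countably many $F_0\ll H$ with a finite mean. An exponential, Laplace or logistic prior guess satisfies (2.2) with $q=1$ and (2.5) with $q=2$. It guarantees consistency on the KL support, but not the rate $n^{-1/2}$.

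**Remark 2.1.** The exceptions in Theorem 2.2(ii) are unavoidable. Suppose $F_0$ is a base measure with positive weight in a countable mixture. The theorem of Doob (1949), applied to (2.1), gives $v(G_\phi=F_0\mid\boldsymbol x)\to1$. Thus $\mu f=O(1)$.

**Remark 2.2.** Without the support condition, no tail condition on $H$ protects an unbounded $f\ge0$. Suppose $H(f>t)>0$ for all $t$ and $Hf<\infty$, and take $F_0=H$. For large $k$ choose $E_k\subset\{f\le8^k\}$ with $H(E_k)=2^{-k}$, and put

$$G_k=\tfrac12H(\cdot\mid E_k^c)+\tfrac12H(\cdot\mid f>8^k).$$

Choose positive weights with $\sum_kw_kG_k\le H/2$. Restrict the remainder $H-\sum_kw_kG_k$ to a set of $H$-measure $1/2$ and to its complement. After normalization this gives two more base measures and a mixture in $\mathcal M(H)$.

Almost surely, for large $n$, these two have likelihood zero. So does every $G_k$ with $4^k\le n$, since the sample misses $E_k$ with probability at most $e^{-\sqrt n}$. The remaining base measures satisfy $G_k\log(1+f/n^{5/4})\ge(\log n)/8$. By Lemma 1.1, $Ff\to\infty$.

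## 3. Mixtures over a Tail Index for Count Data

The prior of Theorem 2.2 was designed to fail. With count data an ordinary parametric mixture can fail as well. The mixing index is fitted essentially to the *distinct* observed values, and these spread out as $n$ grows.

Let $\mathcal X=\{1,2,\dots\}$. Fix $p\ge1$, put $A(j)=(\log j)^p$, and define

$$G_\theta[j,\infty)=e^{-\theta A(j)},\qquad\theta>0.$$

For $p=1$ this is the discrete Pareto family $G_\theta[j,\infty)=j^{-\theta}$. For $p=2$ the tails are of lognormal type. The prior is

$$\pi\,D(MF_0)+(1-\pi)\int D(MG_\theta)\,v(\theta)\,d\theta,\qquad0\le\pi<1. \tag{3.1}$$

The usual case is $\pi=0$. We allow $\pi>0$ to show that a component centered at the truth does not help. The probability density $v$ is assumed to satisfy, for some $\kappa>0$,

$$v(\theta)\ge\exp(-\theta^{-\kappa})\quad\text{for all small }\theta. \tag{3.2}$$

All gamma, inverse gamma and lognormal densities do so. The sampling distribution is assumed to satisfy

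$$-\log F_0\{j\}\sim b\,\log j\,(\log\log j)^\gamma\quad\text{as }j\to\infty, \tag{3.3}$$

where either $\gamma=0$ and $b>1$, or $\gamma>0$ and $b>0$. The first case covers power laws. In the second, $F_0$ has all moments.

Let $S$ be the set of distinct observed values and let $K$ be its size. Put

$$\ell=\frac{\log n}{b(\log\log n)^\gamma}.$$

Then $\log\ell\sim\log\log n$, and there is a $\rho>0$ with $\ell\le(1-\rho)\log n$ for large $n$.

**Lemma 3.1.** *Assume (3.3). Almost surely the following hold for all $s>0$ and $0<\eta<1$.*

(a) *$K/(\log n)^s\to\infty$.*

(b) *All but $o(K)$ of the $j\in S$ satisfy $|\log j-\ell|\le\eta\ell$.*

(c) *$K^{-1}\sum_{j\in S}(\log j)^s\sim\ell^s$.*

**Proof.** Choose $j_0$ with $F_0\{j\}>0$ for $j\ge j_0$. For large $n$, (3.3) gives $F_0\{j\}\ge n^{-1+\eta/2}$ whenever $j_0\le j\le e^{(1-\eta)\ell}$. The probability that one of these values is unobserved is at most $n\exp(-n^{\eta/2})$, which is summable. Since $\eta$ is arbitrary,

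$$K\ge e^{(1-o(1))\ell}. \tag{3.4}$$

This proves (a). It also shows that only $o(K)$ elements of $S$ lie below $e^{(1-\eta)\ell}$.

Let $J=e^{(1+\eta)\ell}$. For all $j>J$ we have $F_0\{j\}\le j^{-\beta}$, where $\beta=(1-o(1))(\log n)/\ell$ stays above a constant greater than $1$. Hence, for large $n$,

$$nF_0(J,\infty)\le CnJ^{1-\beta}=\exp\{\ell-\eta(\log n-\ell)+o(\log n)\}\le e^\ell n^{-\eta\rho/2}.$$

Let $N$ be the number of observations above $J$. It is binomial, so $Ee^N\le e^{2EN}$. By Markov's inequality and the Borel-Cantelli lemma, eventually
$$N\le2e^\ell n^{-\eta\rho/2}+2\log n.$$
By (3.4), $N/K$ tends to zero faster than every power of $1/\log n$. This proves (b).

Finally, $F_0$ has a moment of some positive order, so $\max_i\log x_i=O(\log n)$. The values above $J$ therefore contribute $o(K)$ to the sum in (c), and (c) follows from (b). ∎

**Lemma 3.2.** *Assume (3.1)–(3.3). Almost surely the posterior weight of the first component of (3.1) tends to zero. Within the second component, $\theta\ell^p\to1$.*

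**Proof.** Let $m_j$ be the number of observations equal to $j$. By the Pólya urn formula, the probability of the sample under $D(MG)$ equals, up to a factor free of $G$,

$$R(G)\prod_{j\in S}G\{j\},\qquad\text{where}\quad 1\le R(G)=\prod_{j\in S}\prod_{i=1}^{m_j-1}\Big(1+\frac{MG\{j\}}{i}\Big)\le(en)^M. \tag{3.5}$$

Put $a_j=A(j+1)-A(j)$. There are positive constants with $C_1/j\le a_j\le C_2$, and

$$\theta a_je^{-\theta[A(j)+C_2]}\le G_\theta\{j\}\le\theta a_je^{-\theta A(j)}.$$

Let $L=K^{-1}\sum_{j\in S}A(j)$, so that $L\sim\ell^p$ by Lemma 3.1(c). With $y=\theta L$ and $Q=L^{-K}\prod_{j\in S}a_j$,

$$Q\,e^{K(\log y-y-C_2y/L)}\le\prod_{j\in S}G_\theta\{j\}\le Q\,e^{K(\log y-y)}.$$

Given $\eta>0$, choose $\delta>0$ such that $\log y-y\le-1-\delta$ when $|y-1|>\eta$. The integral of (3.5) against $v$ over $\{|y-1|>\eta\}$ is at most

$$Q\,(en)^Me^{-K(1+\delta)}. \tag{3.6}$$

For a small fixed $\eta'>0$ and all large $n$, we have $\log y-y-C_2y/L\ge-1-\delta/2$ on $[1,1+\eta']$. By (3.2), the integral over all $\theta$ is at least

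$$Q\,(\eta'/L)\,e^{-L^\kappa}e^{-K(1+\delta/2)}. \tag{3.7}$$

The ratio of (3.6) to (3.7) tends to zero by Lemma 3.1(a). This proves the second assertion.

By Lemma 3.1(c) and the bound $a_j\ge C_1/j$, the logarithm of (3.7) is at least $-(1+o(1))K\ell$. By Lemma 3.1(b) and (3.3), the logarithm of (3.5) at $G=F_0$ is at most $-(1-o(1))K\log n$. Since $\ell\le(1-\rho)\log n$, the first assertion follows. ∎

**Theorem 3.1.** *Assume (3.1)–(3.3). Let $f(j)=j^r$ with $r>0$, and suppose $F_0f^2<\infty$.*

(i) *If $\gamma<1/p$, then*

$$\frac{\log Ff}{\log n\,(\log\log n)^{1/p-\gamma}}\to\frac rb.$$

*Thus the posterior of $Ff$ escapes to infinity faster than every power of $n$.*

(ii) *If $\gamma=1/p$ and $b<2r$, then $Ff-\hat F_nf=n^{r/b-1+o(1)}$. The posterior is inconsistent for $f$ when $b<r$. It is consistent but not normal when $r<b<2r$.*

(iii) *If $\gamma=1/p$ and $b>2r$, or if $\gamma>1/p$, the posterior is normal for $f$.*

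**Proof.** By Lemma 1.1, all three parts follow from

$$\frac{\log\mu f}{r\ell(\log\ell)^{1/p}}\to1. \tag{3.8}$$

Let $\lambda=\theta^{-1/p}$. By Lemma 3.2 we may ignore the first component of (3.1) and suppose that $\lambda/\ell$ is as close to $1$ as we wish. The measure $G_\theta$ is the law of $X=\lfloor Y\rfloor$, where $Y=\exp(\lambda\xi^{1/p})$ and $\xi$ is standard exponential. Note that $Y/2\le X\le Y$. For $c>0$ put

$$s=\exp\{r\ell(c\log\ell)^{1/p}\}.$$

First let $c<c'<1$. The event $\{\xi>c'\log\ell\}$ has probability $\ell^{-c'}$. On it, $\log(X^r/s)\ge\ell$ for large $n$. Hence

$$G_\theta\log(1+f/s)\ge\ell^{1-c'}\to\infty.$$

Next let $1<c'<c$. For large $n$ we have $X^r/s\le e^{-\ell}$ on $\{\xi\le c'\log\ell\}$, and $\log(1+X^r/s)\le C\ell\xi$ on the complement. Hence

$$G_\theta\log(1+f/s)\le e^{-\ell}+C\ell^{1-c'}(1+c'\log\ell)\to0.$$

By Lemma 1.1(iii), $\mu f/s\to\infty$ for each $c<1$, and $\mu f/s\to0$ for each $c>1$. This is (3.8). ∎

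For the Pareto family, take $p=1$, $\pi=0$ and any gamma density $v$. Let the data come from $G_{\theta_0}$ with $\theta_0>2$. Then the centering family is correct, the variance is finite, and every member prior is normal for the mean. Yet (3.3) holds with $\gamma=0$ and $b=\theta_0+1$, so the posterior of the mean under the mixture concentrates on values of size

$$n^{(1+o(1))(\log\log n)/(\theta_0+1)}.$$

The role of the distinct values in the posterior of the mixing index goes back to Antoniak (1974). The closest asymptotic result we know is that of Franssen and van der Vaart (2022) for Pitman-Yor priors. There the distinct values produce a bias, which is negligible for the mean when $F_0\{j\}\le Cj^{-b}$ with $b>4$. In Theorem 3.1 no power law is light enough.

**Remark 3.1.** The divergence does not depend on having base measures with infinite moments. Take $p=2$, $\gamma=1/4$, $\pi=0.99$ and $v(\theta)\propto\exp(-\theta-\theta^{-2})$. The inequality $r(\xi/\theta)^{1/2}\le\xi/2+r^2/(2\theta)$ gives

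$$\sum_jj^rG_\theta\{j\}\le2e^{r^2/(2\theta)}.$$

So $F_0$, every base measure and the prior guess all have finite moments of every order. Moreover, $99\%$ of the prior weight is on the Dirichlet prior centered at $F_0$. By Theorem 3.1(i), the posterior of every moment of positive order still escapes to infinity.

## 4. Concluding Remarks

Bounding the total mass controls bounded functionals, but an unbounded functional also needs control of the base measures. Remark 1.1 and Theorem 2.1 give two ways to obtain it. In the Pareto example, keeping $\theta$ away from zero is enough, by Remark 1.1.

Condition (2.2) is exact in the sense of Corollary 2.1. Condition (2.5) has only been shown to be sufficient for divergence along the full sequence. In Theorem 3.1 with $\gamma=1/p$, we have not decided consistency at $b=r$ or normality at $b=2r$.
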